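# On the Identifiability of Recurrent Networks from a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks are often fitted to recordings that cover a small part of a system, and it is unclear whether such data can determine the unrecorded part. We show that one neuron can suffice. We study tanh networks driven by unobserved Gaussian noise, in which an unknown number of hidden neurons interact through an arbitrary analytic map and each project to one recorded neuron. We first prove a uniqueness theorem for one-dimensional projections of saturated Gaussian mixtures with analytic weights. We then show that two networks can generate the same output process if and only if they differ by a periodic relabelling of the hidden neurons. Unless the network has an explicit symmetry, the law of five consecutive outputs determines the number of neurons, the dynamics and the noise covariance, up to permutation and sign. No inputs, interventions or knowledge of the initial distribution are required. Finally, we allow hidden regime switches and obtain a consistent estimator from one trajectory.

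## 1 Introduction

State-space models explain a time series through a hidden Markov state. Recurrent networks are a standard parametrisation of their dynamics, and a standard model of neural circuits. In both roles the state often has many more coordinates than the observation. Fitting a network to such data can give systematically wrong connectivity and mechanisms (Das & Fiete, 2020; Qian et al., 2024). It is therefore natural to ask whether the data contain the missing information at all.

This is a question of identifiability. For deterministic recurrent networks with known inputs, the input–output behaviour generically determines the weights (Albertini & Sontag, 1993). When only outputs are available, the theory of deep latent variable models relies mostly on decoders that are injective or nearly so (Khemakhem et al., 2020; Hälvä et al., 2021; Kivva et al., 2022; Balsells-Rodas et al., 2024; Tolle et al., 2026). The observation must then have at least as many coordinates as the state.

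We consider the opposite extreme, with a scalar observation and a hidden state of arbitrary, unknown dimension. To our knowledge, ours is the first identifiability theorem for non-parametric hidden dynamics in this setting whose conditions can be read directly from the model. Our contributions are as follows.

- We prove that one linear projection of $\tanh x$ determines the dimension and density of $x$, up to the symmetries of the projection, when that density is a finite Gaussian mixture with analytic weights (Section 3.1).
- We characterise exactly when two stochastic recurrent networks can have the same output law. In the absence of symmetry, five outputs identify a network among networks of all sizes. Six suffice when the dynamics also switch between hidden regimes (Section 3.2).
- We show that neither of our two structural conditions can be removed (Section 3.3), and give a consistent estimator (Section 4).

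## 2 Background

### 2.1 Mixtures of Gaussian Chains

We write $\mathcal N(x;\mu,\Sigma)$ for the Gaussian density and $\varphi_\tau$ for the centred univariate one with variance $\tau^2$. "Analytic" means real-analytic, and $\tanh$ acts coordinate-wise. A *Gaussian chain* is a product
$$\mathcal N(x_1;\mu,\Sigma_1)\prod_{t=2}^n\mathcal N\big(x_t;M_t(x_{t-1}),\Sigma_t\big)$$
with each $M_t:\mathbb R^m\to\mathbb R^m$ analytic and each $\Sigma_t\succ0$. We need the following special case of Balsells-Rodas et al. (2024, Appendix B).

**Lemma 2.1.** *Finitely many Gaussian chains with distinct lists of factors are linearly independent.*

To see this, group the terms of a linear relation by their last factor. For $x_{n-1}$ outside a null set, distinct last factors are distinct Gaussians in $x_n$, and these are linearly independent (Yakowitz & Spragins, 1968). Each group thus gives a relation between shorter chains, and induction applies.

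### 2.2 Stochastic Recurrent Networks

Let $y_t\in\mathbb R$ be the pre-activation of the recorded neuron and $x_t\in\mathbb R^m$, $m\ge1$, those of the hidden neurons. Their activations are $a_t=\tanh y_t$ and $r_t=\tanh x_t$. A *network* $(m,c,g,\tau,G,\Sigma)$ evolves by
$$
\begin{aligned}
y_{t+1}&=c^\top r_t+g(a_t)+\epsilon_{t+1}, &\epsilon_{t+1}&\sim\mathcal N(0,\tau^2),\\
x_{t+1}&=G(r_t,a_t)+w_{t+1}, &w_{t+1}&\sim\mathcal N(0,\Sigma).
\end{aligned}\tag{1}
$$
All $\epsilon_t$ and $w_t$ are independent of each other and of $(y_0,x_0)$, whose law is arbitrary and unknown. Only $y_1,y_2,\dots$ are observed. We assume:

- **(a1)** The maps $g:\mathbb R\to\mathbb R$ and $G:\mathbb R^{m+1}\to\mathbb R^m$ are analytic, $\tau>0$, and $\Sigma\succ0$.
- **(a2)** Every hidden neuron projects to the recorded one: $c_j\ne0$ for all $j$.

Affine $g$ and $G$ give the *standard network* on neurons $0,\dots,m$, with weight matrix $W$, bias $b$ and $c_j=W_{0j}$. More generally, $G$ may be a polynomial or a multilayer network with analytic activations. If $g$ and $G$ do not depend on $a$, then $y$ is a noisy linear sensor attached to a state-space model of dimension $m$.

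## 3 Identifiability Theory

A neuron sees the hidden state only through the number $c^\top\tanh x$. We first determine what this projection reveals about the law of $x$, and then apply the answer along a trajectory.

### 3.1 Identifiable Projections

Since $\tanh$ is odd, reordering and negating coordinates lets us assume $0<c_1\le\dots\le c_m$. Let $\mathcal P$ be the group of permutation matrices that fix $c$, and define
$$\gamma(x)=\sum_{j=1}^m c_j(1-\tanh x_j),\qquad (\mathcal Sf)(x)=\sum_{P\in\mathcal P}f(Px).$$
Thus $\gamma$ is the distance of $c^\top\tanh x$ from its supremum.

**Definition 3.1.** A function is *admissible* if it is a finite sum
$$f(x)=\sum_\alpha h_\alpha(\tanh x)\,\mathcal N(x;\mu_\alpha,\Sigma_\alpha),\tag{2}$$
with $h_\alpha:\mathbb R^m\to\mathbb R$ analytic and $\Sigma_\alpha\succ0$. Its *projection* $\rho_f$ is the density of the pushforward of the signed measure $f(x)\,dx$ under $\gamma$.

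**Theorem 3.2.** *Let $f$ and $\tilde f$ be admissible on $\mathbb R^m$ and $\mathbb R^{\tilde m}$, with projections defined by positive sorted vectors $c$ and $\tilde c$.*

*(i) If $f,\tilde f>0$ and $\rho_f=\rho_{\tilde f}$ on some interval $(0,\varepsilon)$, then $m=\tilde m$ and $c=\tilde c$.*

*(ii) The projection $\rho_f$ vanishes on some interval $(0,\varepsilon)$ if and only if $\mathcal Sf=0$.*

The proof, given in Appendix A, has three parts.

1. Near zero, $\rho_f$ is an integral over a small simplex at one corner of the activation cube. Continuing it around zero shifts the arguments of the Gaussians by an imaginary vector.
2. Continuing it along the real axis produces a jump, which is an integral of the same kind at a neighbouring corner. There the imaginary shift has a new direction. After $m$ jumps we have a full lattice of shifts.
3. A large imaginary shift turns a Gaussian into an oscillating factor. The saddle-point method then recovers values of the integrand.

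**Remark.** If the $c_j$ are distinct, a scalar output determines any non-degenerate finite Gaussian mixture prior on $x$, together with its dimension. The analytic weights in (2) are what let us carry information about later outputs through the argument.

### 3.2 Identifiable Recurrent Networks

We mark the components of a second network with tildes.

**Definition 3.3.** Two networks differ by a *periodic relabelling* if $(m,g,\tau)=(\tilde m,\tilde g,\tilde\tau)$ and there is a periodic sequence of signed permutation matrices $(P_t)_{t\ge0}$ such that, for all $t,r,a$,
$$\tilde c=P_t^\top c,\qquad \tilde\Sigma=P_t^\top\Sigma P_t,\qquad \tilde G(r,a)=P_{t+1}^\top G(P_tr,a).\tag{3}$$
If the sequence can be taken constant, they are *equal up to a signed permutation*.

The following condition excludes relabellings that vary in time.

- **(a3)** With $s=\operatorname{sign}(c)$, the identity is the only signed permutation $R$ satisfying $Rc=c$, $R\Sigma R^\top=\Sigma$ and $RG(s,1)=G(s,1)$.

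It holds whenever the triples $(|c_j|,\Sigma_{jj},s_jG_j(s,1))$ are distinct.

**Theorem 3.4.** *Consider two networks satisfying (a1–a2).*

*(i) Suppose the first satisfies (a3). If $y_{1:5}$ and $\tilde y_{1:5}$ have the same law for some initial distributions, then the networks are equal up to a signed permutation.*

*(ii) Without (a3), the following are equivalent:*

- *for some initial distributions, the output processes have the same law;*
- *for some initial distributions, the first $m!+4$ outputs have the same law;*
- *the networks differ by a periodic relabelling.*

The proof is in Appendix B. A very large output forces the preceding hidden activations towards a corner of the cube, which removes the unknown initial distribution. Theorem 3.2 then recovers the later hidden states one at a time, in distribution and up to $\mathcal P$. The result is a finite mixture of Gaussian chains indexed by sequences of permutations, and Lemma 2.1 separates its components.

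**Corollary 3.5.** *Consider a standard network with $\tau>0$ and $\Sigma\succ0$ in which $|W_{01}|,\dots,|W_{0m}|$ are non-zero and distinct. Among networks of all sizes satisfying (a1–a2), the law of five consecutive values of neuron $0$ determines $m$, $W$, $b$, $\tau$ and $\Sigma$, up to a signed permutation of the hidden neurons.*

The hypothesis holds for almost every $W$, and it places no restriction on the connections between hidden neurons.

We can also let the dynamics change with a hidden regime. In a *switching network*, the update of $x_{t+1}$ uses $(G_{k_{t+1}},\Sigma_{k_{t+1}})$. Here $k_t$ is an unobserved, autonomous Markov chain on $K<\infty$ states whose transition matrix $Q$ has positive entries. The pairs $(G_k,\Sigma_k)$ are distinct, and (a1–a2) hold in every regime.

**Theorem 3.6.** *Suppose two switching networks give the same law to $y_{1:6}$, and the $|c_j|$ are distinct in one of them. Then they have the same $m$, $K$, $g$ and $\tau$. They also have the same $c$, $Q$ and $(G_k,\Sigma_k)_{k\le K}$, up to one signed permutation of the neurons and one permutation of the regimes.*

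The proof is in Appendix C.

### 3.3 On the Identifiability Conditions

**Condition (a2) is necessary in the analytic class.** Suppose $c_j=0$, and replace $x_j$ by $\tilde x_j=x_j/2$. Then $r_j=2\tilde r_j/(1+\tilde r_j^2)$ is analytic in $\tilde r_j$. We obtain a network satisfying (a1) with the same outputs and $\det\tilde\Sigma=\det\Sigma/4$, so it is not a relabelling.

**Condition (a3) cannot be dropped from Theorem 3.4(i).** Take $c=(1,1)$, $\Sigma=I$, $G(r,a)=r$ and $\tilde G(r,a)=Pr$, where $P$ swaps the coordinates. These standard networks satisfy (3) with $P_t=P^t$. No constant sequence works, because $P$ is not conjugate to the identity.

**The non-linearity is essential.** If $\tanh$ is replaced by the identity, every invertible linear change of the hidden coordinates preserves the output law.

## 4 Parameter Estimation

Let $\Theta$ be a compact set of standard networks satisfying (a1–a2), with finitely many possible sizes. The transition means in (1) are bounded, so the kernels satisfy a Doeblin condition uniformly over $\Theta$. Each $\theta\in\Theta$ therefore has a unique stationary law. Let $\Pi_\theta$ be the stationary law of five consecutive outputs, and $\hat\Pi_n$ the empirical law of the windows $y_{t:t+4}$, $t\le n$.

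**Proposition 4.1.** *Suppose the data come from $\theta^*\in\Theta$ satisfying (a3), with any initial distribution. Let $\hat\theta_n$ minimise the bounded-Lipschitz distance $d(\hat\Pi_n,\Pi_\theta)$ over $\Theta$. Almost surely, every limit point of $\hat\theta_n$ equals $\theta^*$ up to a signed permutation.*

*Proof.* The kernel is continuous in $\theta$ in total variation, uniformly in the state. With the Doeblin condition, this makes $\theta\mapsto\Pi_\theta$ continuous. The ergodic theorem gives
$$d(\Pi_{\hat\theta_n},\Pi_{\theta^*})\le2d(\hat\Pi_n,\Pi_{\theta^*})\to0\quad\text{almost surely.}$$
Every limit point thus has window law $\Pi_{\theta^*}$, and Theorem 3.4(i) applies. ∎

## 5 Related Work

**Sequential latent variable models.** Hidden Markov models with finitely many states are identifiable under rank conditions (Allman et al., 2009; Gassiat et al., 2016). For continuous states, Balsells-Rodas et al. (2024) treat analytic Gaussian switching dynamics with weakly injective piecewise linear decoders, and Tolle et al. (2026) treat Gaussian transitions with smooth injective decoders.

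Several works relax injectivity. Chen et al. (2024) require the state to be a function of a window of observations. This fails in (1), where the state has a positive conditional density given any finite window. Hu & Shum (2012) assume that certain integral operators are invertible, whereas Theorem 3.2 proves the injectivity we need. Geiger et al. (2015) allow hidden coordinates in linear autoregressions. For static models, Wu (2026) treats non-injective piecewise affine decoders between spaces of equal dimension. Kivva et al. (2022) set aside the case of more latent than observed coordinates, expecting it to need stronger assumptions.

**Dynamical systems.** Delay embedding reconstructs a generic deterministic system of dimension $m$ from $2m+1$ delays, up to a diffeomorphism (Takens, 1981). In its stochastic extension, the embedding depends on the realised noise (Stark et al., 2003). Theorem 3.4(i) uses only the output law, and its window does not grow with $m$.

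**Complex-analytic methods.** Fefferman (1994) and Vlačić & Bölcskei (2021) identify feed-forward networks from the complex singularities of their input–output maps. We instead continue an output density. The study of an integral through its monodromy and its jumps across cuts is classical (Pham, 2011), and we prove the two instances we use.

## 6 Conclusion

The spontaneous activity of one neuron determines a noisy tanh network whose hidden neurons all project to it, up to the relabellings in (3). The hidden dynamics may be any analytic map, and their dimension need not be known.

These are population results. The proof uses tail behaviour and analytic continuation, and gives no useful sample complexity. We also leave open leaky dynamics, noise shared between the recorded and hidden neurons, and standard networks in which some neurons reach the recorded one only indirectly.

## A Proof of Theorem 3.2

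### A.1 Preliminaries

Set $\ell_j=2c_j$, $u_j=c_j(1-\tanh x_j)\in(0,\ell_j)$ and $z=-2x$. Then $\gamma=\sum_ju_j$ and $e^{z_j}=u_j/(\ell_j-u_j)$. In the variable $u$, the measure $f(x)\,dx$ has density
$$\Phi(u,z)=\frac{1}{\prod_ju_j(\ell_j-u_j)}\sum_\alpha A_\alpha(u)\exp\!\big(-\tfrac12z^\top\Lambda_\alpha z+\beta_\alpha^\top z\big),\tag{4}$$
where $A_\alpha$ is analytic on $\mathbb R^m$, $\Lambda_\alpha=\Sigma_\alpha^{-1}/4$ and $\beta_\alpha\in\mathbb R^m$.

From now on we treat $u$ and $z$ as separate arguments. We call any expression (4) a *symbol*, allowing complex $A_\alpha$ and $\beta_\alpha$ but keeping $\Lambda_\alpha$ real and positive definite. With $\mathbf e_j$ the coordinate vectors, symbols are closed under the operators
$$(E_\eta\Phi)(u,z)=\Phi(u,z+i\pi\eta)\quad(\eta\in\mathbb Z^m),\qquad D_j=E_{\mathbf e_j}-E_{-\mathbf e_j}.$$
These operators commute. Write $D=D_1\cdots D_m$.

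We will use the following bound throughout.

**(B)** *A symbol is bounded when $u$ stays in a small complex neighbourhood of a compact real set, $\operatorname{Im}z$ is bounded, and $|e^{z_j}|=|u_j/(\ell_j-u_j)|$ for all $j$.*

Indeed, one of $|u_j|$ and $|\ell_j-u_j|$ is at least $\ell_j/2$. Hence $|u_j(\ell_j-u_j)|^{-1}\le4\ell_j^{-2}e^{|\operatorname{Re}z_j|}$, and the Gaussian decay in $\operatorname{Re}z$ absorbs this factor.

For $B\subseteq[m]=\{1,\dots,m\}$, let $u^B$ be the corner with $u^B_j=\ell_j$ for $j\in B$ and $u^B_j=0$ otherwise. Put $\ell^B=\min_{j\notin B}\ell_j$, with $\ell^{[m]}=\infty$, and
$$z^B_j(v)=\begin{cases}\log v_j-\log(\ell_j-v_j),&j\notin B,\\ \log(\ell_j+v_j)-\log v_j,&j\in B.\end{cases}$$
Let $\Delta=\{q\in(0,\infty)^m:\sum_jq_j=1\}$ carry the measure $dq_1\cdots dq_{m-1}$, a unit point mass if $m=1$. Define
$$I_B[\Phi](\xi)=\xi^{m-1}\int_\Delta\Phi\big(u^B+\xi q,\;z^B(\xi q)\big)\,dq,\qquad0<\xi<\ell^B.\tag{5}$$
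This is the density at $\xi$ of the pushforward of $\Phi(u^B+v,z^B(v))\,dv$, $v>0$, under $\sum_jv_j$. In particular, $\rho_f=I_\emptyset[\Phi]$ near zero.

A *relation* is a finite sum of functions (5) that vanishes for all small $\xi>0$. Its terms may have different $m$, $\ell$ and $B$.

### A.2 Two Operations on Relations

Define $n^B\in\{\pm1\}^m$ by $n^B_j=-1$ exactly when $j\in B$.

**Lemma A.1 (turning around a corner).** *Let $k\in\mathbb Z$. Replacing every term $I_B[\Phi]$ of a relation by $I_B[E_{2kn^B}\Phi]$ gives a relation.*

*Proof.* Substitute $\xi=e^w$ and $\log(\xi q_j)=w+\log q_j$ in (5), and use the principal branch of $\log(\ell_j\pm\xi q_j)$. On a half-plane $\operatorname{Re}w<w_0$, the integrand is holomorphic in $w$. By (B) it is bounded, locally uniformly in $w$ and uniformly in $q$. Each term is therefore holomorphic there.

The sum vanishes for very negative real $w$, hence on the half-plane. Adding $2\pi ik$ to $w$ leaves $u$ unchanged and adds $2\pi ik\,n^B$ to $z$. ∎

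**Lemma A.2 (passing to the next corner).** *Each $I_B[\Phi]$ is analytic on $(0,\ell^B)$. Let $0<L<\infty$ satisfy $L\le\ell^B$ for every term of a relation. Replacing every term $I_B[\Phi]$ by*
$$\sum_{j\notin B:\ \ell_j=L}I_{B\cup\{j\}}[D_j\Phi]\tag{6}$$
*gives a relation.*

*Proof.* Use principal logarithms in (5). For small $\xi_0>0$, consider a thin complex neighbourhood of $[\xi_0,2L]$ with the ray $[L,\infty)$ removed. On this connected set the integrand is holomorphic and, by (B), uniformly bounded. Each term is thus holomorphic there, and the sum vanishes identically. Varying $\xi_0$ and $L$ for a single term also proves analyticity on $(0,\ell^B)$.

Now approach $L+\xi$, for small $\xi>0$, from above and from below. By dominated convergence, both limits are integrals over the slice $\sum_jv_j=L+\xi$. Their integrands differ only where $v_j>\ell_j$ for some $j\notin B$. There, the two limits of $z_j$ are
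$$\log v_j-\log(v_j-\ell_j)\pm i\pi.$$
For small $\xi$, the inequality $v_j>\ell_j$ forces $\ell_j=L$, and it holds for at most one $j\notin B$. The corresponding part of the slice is
$$\Big\{L\mathbf e_j+v':v'>0,\ \sum_lv'_l=\xi\Big\}.$$
The difference of the two limits is therefore (6), evaluated at $\xi$. These differences sum to zero. ∎

### A.3 Uniqueness at the Opposite Corner

We first construct a contour in one variable. Fix $\ell>v_0>0$ and a real $\omega\ne0$. On the Riemann surface of the logarithm over $0<|v|\le v_0$, set
$$\zeta(v)=\log(\ell+v)-\log v,\qquad\psi(v)=-\lambda v-i\omega\zeta(v).$$
Let $V(\sigma)=i\sigma+O(\sigma^2)$ be the holomorphic root of $v(\ell+v)=i\ell\sigma$ near $\sigma=0$. Then $v^*=V(\omega/\lambda)$ is a critical point of $\psi$. We take its argument close to $\operatorname{sign}(\omega)\pi/2$, so that
$$\operatorname{Re}\psi(v^*)\to-\pi|\omega|/2\qquad(\lambda\to\infty).\tag{7}$$

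**Lemma A.3.** *For every large $\lambda$, there are $\varepsilon>0$ and a polygonal path from $0$ to $v_0$, with bounded argument, such that $v^*$ is interior to one of its segments and*
$$\operatorname{Re}\psi(v)\le\operatorname{Re}\psi(v^*)-\varepsilon|v-v^*|^2\quad\text{along the path.}$$

*Proof.* By conjugation we may assume $\omega>0$. Put $v=\omega w/\lambda$. Up to an imaginary constant,
$$\psi/\omega=-w+i\log w-i\log\big(1+\omega w/(\lambda\ell)\big).$$
First omit the last term. The real part is then $-\operatorname{Re}w-\arg w$, and it equals $-\pi/2$ at the critical point $w=i$. Use the path
$$0\ \to\ -1\ \to\ 2+3i\ \to\ 2\ \to\ \lambda v_0/\omega,$$
with argument $\pi$ on the first segment. The real part is at most $1-\pi$ on the first segment and at most $-2$ on the last two. Both bounds are below $-\pi/2$.

On the second segment, $w=i+(1+i)p$ with $-1\le p\le2$. The derivative of the real part in $p$ is
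$$-1+\frac1{1+2p(1+p)}.$$
It is positive on $(-1,0)$, negative on $(0,2]$, and has a simple zero at $0$. Hence $w=i$ is the unique maximum, and it is non-degenerate.

The omitted term is purely imaginary on the last segment. On bounded sets, it and its derivatives are $O(1/\lambda)$. Translate the second segment by $O(1/\lambda)$ so that it passes through the true critical point, and reconnect its ends. Strict concavity near that point and the strict gap elsewhere both persist. ∎

**Lemma A.4.** *Let $\Phi$ be a symbol of an admissible $f$, with real $\beta_\alpha$ as in (4). If $I_{[m]}[DE_\kappa\Phi]$ vanishes near zero for every $\kappa\in4\mathbb Z^m$, then $f=0$.*

*Proof.* **Reformulation.** Put $u_j(z)=\ell_j/(1+e^{-z_j})$. For large $R$, the function $F(z)=\Phi(u(z),z)$ is holomorphic on
$$\Omega=\{z\in\mathbb C^m:\operatorname{Re}z_j>R\text{ for all }j\}.$$
For real $z$ it equals $f(-z/2)$ times a positive function. As $f$ is analytic, it suffices to prove $F=0$.

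Write $\zeta=z^{[m]}$, and choose $v_0<\ell_1$ so small that $\zeta(v)\in\Omega$ whenever $0<|v_j|\le v_0$ for all $j$. If all entries of $\eta$ are odd, then $u(\zeta(v)+i\pi\eta)=\ell+v$. By Lemma A.2, the functions in the hypothesis vanish on all of $(0,\infty)$. Consequently, for every $\kappa\in4\mathbb Z^m$, the function
$$\sum_{\delta\in\{\pm1\}^m}\Big(\prod_j\delta_j\Big)F\big(\zeta(v)+i\pi\delta+i\pi\kappa\big)\tag{8}$$
integrates to zero over each slice $\{v>0:\sum_jv_j=\xi\}$ with $\xi<v_0$.

**The dominant covariance.** Group the terms of $F$ by their matrix, so that $F=\sum_\Lambda F_\Lambda$, and discard the groups that vanish identically. Suppose some group remains. Outside a proper algebraic set of $\kappa\in\mathbb R^m$, the numbers $\kappa^\top\Lambda\kappa$ are distinct and no vector $\Lambda\kappa$ has a zero entry. Hence there are a non-empty open cone $\mathcal C$, a remaining matrix $\Lambda$ and $\delta^*\in\{\pm1\}^m$ such that, on $\mathcal C$,
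$$\kappa^\top\Lambda\kappa>\kappa^\top\Lambda'\kappa\ \text{ for every other remaining }\Lambda',\qquad\operatorname{sign}(\Lambda\kappa)=\delta^*.$$

Fix $\kappa\in\mathcal C\cap4\mathbb Z^m$ and put $\omega=\pi\Lambda\kappa$. Since $u(z)$ is $2\pi i$-periodic in each coordinate, for every positive integer $N$ we have
$$F_\Lambda(z+i\pi N\kappa)=e^{\pi^2N^2\kappa^\top\Lambda\kappa/2}\,e^{-iN\omega^\top z}\,F_{\Lambda,N}(z).\tag{9}$$
Here $F_{\Lambda,N}$ is $F_\Lambda$ with its term $\alpha$ multiplied by the unimodular constant $e^{i\pi N\beta_\alpha^\top\kappa}$. The analogous identity holds for each $\Lambda'$.

Take (8) with $N\kappa$ in place of $\kappa$. Multiply it by $e^{-N\lambda\sum_jv_j}$, integrate over $(0,v_0)^m$, and divide by
$$\exp\big(\pi^2N^2\kappa^\top\Lambda\kappa/2+\pi N\|\omega\|_1\big).$$
Only the region $\sum_jv_j\ge v_0$ contributes, so (9) and (B) show that the result is $O(e^{-N\lambda v_0})$. The groups $\Lambda'\ne\Lambda$ contribute $O(e^{-\varepsilon'N^2})$ for some $\varepsilon'>0$. Therefore, for fixed $\lambda>0$ and $N\to\infty$,
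$$\sum_\delta\Big(\prod_j\delta_j\Big)e^{-\pi N(\|\omega\|_1-\omega^\top\delta)}J_{\delta,N}=O(e^{-N\lambda v_0}),\tag{10}$$
where
$$J_{\delta,N}=\int_{(0,v_0)^m}e^{N\Psi(v)}F_{\Lambda,N}\big(\zeta(v)+i\pi\delta\big)\,dv,\qquad\Psi(v)=-\lambda\sum_jv_j-i\omega^\top\zeta(v).$$

**The saddle point.** For large $\lambda$, move each integration interval to the path of Lemma A.3. This is legitimate at $v_j=0$ because, by (B), the integrand is bounded on products of sectors of bounded argument. Rescaling by $N^{-1/2}$ around $v^*=(V_j(\omega_j/\lambda))_j$ and applying dominated convergence gives
$$J_{\delta,N}=N^{-m/2}e^{N\Psi(v^*)}\Big(C\,F_{\Lambda,N}\big(\zeta(v^*)+i\pi\delta\big)+o(1)\Big).$$
The constant $C\ne0$ is a product of Gaussian integrals. The dependence of $F_{\Lambda,N}$ on $N$ is harmless, since it is a combination of finitely many fixed functions with unimodular coefficients.

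By (7), $\operatorname{Re}\Psi(v^*)>-\lambda v_0$ for large $\lambda$. The right side of (10) is then negligible compared with $N^{-m/2}e^{N\Psi(v^*)}$, and so are the terms with $\delta\ne\delta^*$. It follows that $F_{\Lambda,N}(\zeta(v^*)+i\pi\delta^*)\to0$.

By Dirichlet's approximation theorem, all the constants $e^{i\pi N\beta_\alpha^\top\kappa}$ tend to $1$ along a common subsequence. Hence
$$F_\Lambda\big(\zeta(v^*)+i\pi\delta^*\big)=0\qquad\text{for all large }\lambda.\tag{11}$$

**Varying the saddle point.** For small $\sigma_0>0$, consider
$$U(\sigma)=F_\Lambda\big(\zeta(V_1(\sigma_1),\dots,V_m(\sigma_m))+i\pi\delta^*\big).$$
With the branches chosen above, $U$ is holomorphic on the product of half-discs $\{|\sigma_j|<\sigma_0,\ \delta_j^*\operatorname{Re}\sigma_j>0\}$. By (11) and analyticity, it vanishes on the intersection of this domain with the ray through $\Lambda\kappa$, for every $\kappa\in\mathcal C\cap4\mathbb Z^m$.

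These rays are dense in the open cone $\Lambda\mathcal C$. Thus $U$ vanishes on a non-empty open subset of $\mathbb R^m$, and so identically. Each map $\sigma_j\mapsto\zeta_j(V_j(\sigma_j))$ is non-constant, hence open. Therefore $F_\Lambda=0$ on the connected set $\Omega$, a contradiction. ∎

### A.4 Concluding the Proof

*Part (ii).* Since $\gamma$ is $\mathcal P$-invariant, $\rho_{\mathcal Sf}=|\mathcal P|\rho_f$. This gives one direction.

Conversely, suppose $I_\emptyset[\Phi]$ is a relation, and choose integers $k_0,\dots,k_{m-1}$. For $p=0,\dots,m-1$, apply Lemma A.1 with $k_p$ and then Lemma A.2 with $L=\ell_{p+1}$. After $p$ rounds, the terms are indexed by the sequences of distinct indices $j_1,\dots,j_p$ with $\ell_{j_1}=\ell_1,\dots,\ell_{j_p}=\ell_p$. Each has $B=\{j_1,\dots,j_p\}$ and $\ell^B=\ell_{p+1}$, so the next round is allowed.

After $m$ rounds, the sequences correspond to the elements of $\mathcal P$, and we have the relation
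$$\sum_{P\in\mathcal P}I_{[m]}[DE_{P\kappa}\Phi],\qquad\kappa=2\sum_{p=0}^{m-1}k_p\,n^{[p]},\tag{12}$$
where $[0]=\emptyset$. Now $n^{[p-1]}-n^{[p]}=2\mathbf e_p$ for $1\le p<m$, and $n^{[0]}+n^{[m-1]}=2\mathbf e_m$. Every $\kappa\in4\mathbb Z^m$ therefore occurs.

Substitute $q\mapsto Pq$ in the term indexed by $P$. As $D$ is symmetric in the coordinates, (12) becomes $I_{[m]}[DE_\kappa\bar\Phi]$, where $\bar\Phi(u,z)=\sum_P\Phi(Pu,Pz)$ is a symbol of $\mathcal Sf$. Lemma A.4 gives $\mathcal Sf=0$.

*Part (i).* Pad the sorted lists $\ell$ and $\tilde\ell$ with $\infty$. Suppose they first differ at position $p+1$, with $\ell_{p+1}<\tilde\ell_{p+1}$ after exchanging the two functions if needed. Apply the same procedure to the relation $I_\emptyset[\Phi]-I_\emptyset[\tilde\Phi]$.

In round $p+1$, the sum (6) is empty for every term that descends from $\tilde\Phi$. The procedure therefore again ends with (12) for every $\kappa\in4\mathbb Z^m$. This gives $\mathcal Sf=0$, contradicting $f>0$. ∎

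## B Proof of Theorem 3.4

### B.1 Separating Readout from Feedback

An output enters the likelihood twice: as a noisy reading of the hidden state, and through its activation, which drives later steps. The next lemma separates these roles.

Call $f(x,a)$ an *admissible family* if it has the form (2) with weights $h_\alpha(\tanh x,a)$, where each $h_\alpha$ is analytic on $\mathbb R^{m+1}$. For fixed $b_0\in\mathbb R$ and $\tau>0$, define
$$(\mathcal Tf)(y)=\int\varphi_\tau\big(y-b_0+\gamma(x)\big)f(x,\tanh y)\,dx.$$

**Lemma B.1.** *Let $f$ and $\tilde f$ be admissible families, with positive sorted vectors $c$ and $\tilde c$ and common $b_0,\tau$.*

*(i) If $\mathcal Tf=\mathcal T\tilde f$ and $f(\cdot,1),\tilde f(\cdot,1)>0$, then $m=\tilde m$ and $c=\tilde c$.*

*(ii) If $\mathcal Tf=0$, then $\mathcal Sf(\cdot,a)=0$ for every $a\in\mathbb R$.*

*Proof.* We use a classical fact. If $\rho\in L^1(0,\infty)$ and $\int e^{-\sigma\xi}\rho(\xi)\,d\xi=O(e^{-L\sigma})$ as $\sigma\to\infty$, then $\rho=0$ almost everywhere on $(0,L)$. Indeed, $\int_0^Le^{\sigma(L-\xi)}\rho(\xi)\,d\xi$ is entire of exponential type, and bounded on the left half-plane and on the positive axis. It is constant by the Phragmén–Lindelöf and Liouville theorems, and it tends to zero as $\sigma\to-\infty$.

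Observe that
$$\varphi_\tau(y-b_0+\xi)=\varphi_\tau(y-b_0)\,e^{-y\xi/\tau^2}\chi(\xi),\qquad\chi(\xi)=e^{(2b_0\xi-\xi^2)/(2\tau^2)}>0.$$
The Taylor coefficients $f_n(x)$ of $f$ at $a=1$ are admissible. The remainder after order $n$ is $O(|a-1|^{n+1})$ in $L^1(dx)$, and $1-\tanh y\sim2e^{-2y}$ as $y\to\infty$.

For (i), the expansion to order zero gives
$$\int e^{-y\xi/\tau^2}\chi(\xi)\big(\rho_{f_0}-\rho_{\tilde f_0}\big)(\xi)\,d\xi=O(e^{-2y}).$$
The projections therefore agree on $(0,2\tau^2)$, and Theorem 3.2(i) applies.

For (ii), suppose $\mathcal Sf_k=0$ for all $k<n$. These coefficients have zero projection and contribute nothing to $\mathcal Tf$. Dividing by $(\tanh y-1)^n$ gives
$$\int e^{-y\xi/\tau^2}\chi(\xi)\rho_{f_n}(\xi)\,d\xi=O(e^{-2y}).$$
Theorem 3.2(ii) yields $\mathcal Sf_n=0$. By induction, all Taylor coefficients of the analytic function $a\mapsto\mathcal Sf(x,a)$ vanish. ∎

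### B.2 Recovering the Hidden Chain

Suppose $y_{1:T}$ has the same law in both networks, with $T\ge5$. Apply a signed permutation to each network so that $c$ and $\tilde c$ are positive and sorted. This preserves the assumptions and the output laws. The output densities are positive and continuous, so they and their conditional densities agree pointwise.

**Step 1: the recorded neuron.** Given $y_1$, the law $\nu$ of $r_1$ has support $[-1,1]^m$, and
$$p(y_2\mid y_1)=\int\varphi_\tau\big(y_2-c^\top r-g(a_1)\big)\,\nu(dr).$$
Hence, as $y_2\to\pm\infty$,
$$\log p(y_2\mid y_1)=-\frac{y_2^2}{2\tau^2}+\frac{y_2\big(g(a_1)\pm\|c\|_1\big)}{\tau^2}+o(|y_2|).$$
The networks thus share $\tau$, $\|c\|_1$ and the restriction of $g$ to $(-1,1)$. By analyticity, $g=\tilde g$.

**Step 2: removing the initial distribution.** Set $H_{T-1}=1$ and, for $t=T-1,\dots,2$, define
$$H_{t-1}(r,a,a')=\int\mathcal N\big(x;G(r,a),\Sigma\big)\,\varphi_\tau\big(y_{t+1}-c^\top\tanh x-g(a')\big)\,H_t(\tanh x,a',\tanh y_{t+1})\,dx.\tag{13}$$
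Then $H_t(r_t,a_t,a_{t+1})$ is the conditional density of $y_{t+2:T}$ given $x_t$ and $y_{1:t+1}$. Apart from its displayed arguments, it depends only on $y_{t+2:T}$.

Each $H_t$ is positive and analytic on $\mathbb R^{m+2}$, by backward induction. Indeed, $\tanh x$ stays in a compact set, so the integrand in (13) extends holomorphically near each real $(r,a,a')$, with an integrable Gaussian bound.

Fix $y_1=0$ and let $y_2\to\infty$. The conditional law of $r_1$ is proportional to $\varphi_\tau(y_2-c^\top r-g(0))\,\nu(dr)$. It converges to the point mass at $\mathbf 1=(1,\dots,1)$, the unique maximiser of $c^\top r$ on the cube. Thus $p(y_{3:T}\mid y_1,y_2)\to H_1(\mathbf 1,0,1)$, and this limit is the same in both networks.

**Step 3: one hidden state at a time.** Put $r_1=\mathbf 1$, $a_1=0$ and $a_2=1$, and now regard $a_3,a_4,\dots$ as free real parameters. With $r_n=\tanh x_n$ for $n\ge2$, define
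$$p_t(x_{2:t})=\prod_{n=2}^t\mathcal N\big(x_n;G(r_{n-1},a_{n-1}),\Sigma\big),$$
$$Z_t=\sum_{P_2,\dots,P_t\in\mathcal P}p_t(P_2x_2,\dots,P_tx_t)\,H_t(P_tr_t,a_t,a_{t+1}),$$
and $Z_1=H_1(\mathbf 1,0,1)$. We claim that $Z_t=\tilde Z_t$ for all values of the arguments and all $t\le T-1$. Step 2 is the case $t=1$.

For $t\ge2$, fix $x_{2:t-1}$, $a_{3:t}$ and $y_{t+2:T}$, and consider the positive admissible family
$$f^{(t)}(x,a)=\sum_{P_2,\dots,P_{t-1}}p_t(P_2x_2,\dots,P_{t-1}x_{t-1},x)\,H_t(\tanh x,a_t,a).$$
Take $b_0=\|c\|_1+g(a_t)$, which the networks share by Step 1. Equation (13) and the definition of $Z_t$ give
$$Z_{t-1}=(\mathcal Tf^{(t)})(y_{t+1}),\qquad Z_t=(\mathcal Sf^{(t)})(x_t,a_{t+1}).$$
For $t=2$, Lemma B.1(i) shows that $m=\tilde m$ and $c=\tilde c$, so the networks also share $\mathcal P$. For each $t\ge2$, Lemma B.1(ii) applied to $f^{(t)}-\tilde f^{(t)}$ then proves the induction step.

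At $t=T-1$ we obtain, for all $a_{3:T-2}$,
$$\sum_{P_2,\dots,P_{T-1}}p_{T-1}(P_2x_2,\dots,P_{T-1}x_{T-1})=\sum_{P_2,\dots,P_{T-1}}\tilde p_{T-1}(P_2x_2,\dots,P_{T-1}x_{T-1}).\tag{14}$$

**Step 4: separating the permutations.** For fixed $a_{3:T-2}$, both sides of (14) are sums of Gaussian chains with positive coefficients. By Lemma 2.1, the chain $\tilde p_{T-1}(x_{2:T-1})$ occurs on the left, with the same factors. There are thus $P_2,\dots,P_{T-1}\in\mathcal P$ with $\tilde\Sigma=P_t^\top\Sigma P_t$ for each $t$ and
$$\tilde G(r,a_t)=P_{t+1}^\top G(P_tr,a_t),\qquad r\in(-1,1)^m,\quad2\le t\le T-2.\tag{15}$$
There are finitely many sequences of permutations, so one of them works for a set of parameters $a_{3:T-2}$ of positive measure. By analyticity, it works for all these parameters and all $r\in\mathbb R^m$. Hence (3) holds for $3\le t\le T-2$, and (15) holds for $t=2$ with $a_2=1$.

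### B.3 Concluding the Proof

For (i), take $T=5$. Evaluating (15) at $r=\mathbf 1$ and $a_2=a_3=1$ gives
$$P_3^\top G(\mathbf 1,1)=\tilde G(\mathbf 1,1)=P_4^\top G(\mathbf 1,1).$$
Thus $P_4P_3^\top$ preserves $c$, $\Sigma$ and $G(\mathbf 1,1)$. By (a3), $P_3=P_4$, so (3) holds with a constant sequence.

For (ii), the first statement clearly implies the second. If $T=m!+4$, two of the $m!+1$ matrices $P_3,\dots,P_{T-1}$ coincide. Repeating the block between them gives a periodic relabelling.

Finally, suppose (3) holds. Run the second network from any initial distribution and put $x_t=P_t\tilde x_t$. Since $\tanh$ commutes with signed permutations, $c^\top r_t=\tilde c^\top\tilde r_t$ and
$$x_{t+1}=G(r_t,\tilde a_t)+P_{t+1}\tilde w_{t+1},\qquad P_{t+1}\tilde w_{t+1}\sim\mathcal N(0,\Sigma).$$
Hence $(\tilde y_t,x_t)$ is a trajectory of the first network with the same outputs. ∎

## C Proof of Theorem 3.6

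We follow Appendix B.2 with $T=6$. Step 1 is unchanged. The function $H_t$ now also depends on the regime $k_t$, and (13) includes a sum over the next regime with weights from $Q$. It remains positive and analytic.

In Step 2, let $y_2\to\infty$ along a sequence on which the conditional law of $k_1$ converges in both networks. Call the limit in the first network $\nu_1$. The conditional law of $r_1$ still concentrates at $\mathbf 1$, so $\sum_k\nu_1(k)H_1(\mathbf 1,0,1;k)$ equals its counterpart in the second network.

In Step 3, both $Z_t$ and $f^{(t)}$ acquire a finite sum over $k_{1:t}$, with weights $\nu_1(k_1)\prod_{n=2}^tQ_{k_{n-1}k_n}$. The families $f^{(t)}$ remain positive and admissible, so the induction applies as written. We obtain $m=\tilde m$ and $c=\tilde c$. The group $\mathcal P$ is trivial, so the networks share the density
$$\sum_{k_{1:5}}\nu_1(k_1)\prod_{t=2}^5Q_{k_{t-1}k_t}\,\mathcal N\big(x_t;G_{k_t}(r_{t-1},a_{t-1}),\Sigma_{k_t}\big)$$
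for all $a_3,a_4$.

By analyticity, there is a value $a$ at which all distinct pairs $(G_k,\Sigma_k)$, taken from either network, have distinct restrictions $(G_k(\cdot,a),\Sigma_k)$. Set $a_3=a_4=a$. By Lemma 2.1, the total weight of the chains with any prescribed last two factors is the same in both networks.

For regimes $k$ and $k'$ of the first network, this weight is $(\nu_1Q^3)_k\,Q_{kk'}>0$, and likewise for the second. The two sets of regimes therefore coincide. Normalising the weights over $k'$ gives $Q=\tilde Q$ once the regimes are matched. ∎
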